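# Nearly Tight Bounds on the Number of Nodes in Heuristic Aggregations of the Cutting-Stock Flow Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative aggregation solves the arc-flow model of the cutting-stock problem on a subset of its nodes. Heuristic aggregations give feasible solutions, and conservative aggregations give lower bounds. We determine, up to a polylogarithmic factor, how many nodes the best heuristic aggregation of the unreduced network needs in the worst case.

Suppose that the optimum is $z$ rolls and that every piece is longer than a fraction $1/(p+1)$ of the roll, with $p\ge2$. For every integer $1\le r\le z$, there exists a heuristic aggregation with $O(p+(z/r)\log^4p)$ nodes and value at most $z+r$, and $\Omega(p+z/r)$ nodes can be necessary. Sampling the cut positions of an optimal solution only gives the product $O(pz/r)$. A product is unavoidable in two neighbouring cases. An exact heuristic aggregation can need $\Omega(pz)$ nodes for $p\ge3$. A conservative aggregation of value at least $z-r$ can need $\Omega(pz/r)$ nodes for $p\ge12$ and $z\ge50(r+1)$.

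*Keywords:* integer programming, arc-flow models, aggregation, cutting stock, worst-case analysis

## 1. Introduction

The arc-flow model of the cutting-stock problem [14] has one node for each position on a roll of length $W$. Its linear relaxation is strong, but its size is pseudo-polynomial. Graph compression [2] and the meet-in-the-middle principle [4] reduce the network without changing its optimal value. A survey is given in [5].

Aggregation reduces the network further, at the price of an approximation. It was applied to a routing model in [11] and analysed in [15]. Clautiaux, Hanafi, Macedo, Voge and Alves [3] turned it into a general algorithm, which maps the arcs onto a subset of the nodes called the *scale*. The algorithm solves a relaxation (conservative aggregation) and a restriction (heuristic aggregation), and refines the scale until optimality is proved. Dynamic discretization discovery [1] follows a similar plan, and choosing a smallest refinement in that setting is NP-hard [16].

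The guarantee of [3, 15] bounds the error of a heuristic aggregation by $(\omega-1)z$, where $z$ is the optimum and $\omega$ is a clique number. This bound is either zero or at least $z$. Yet in the experiments of [3], coarse heuristic aggregations nearly always gave optimal solutions. This raises the question of the best guarantee that a scale of a given size can offer.

Assume that all pieces are longer than $W/(p+1)$. The bounds that follow from known arguments are products. Keeping one in $r$ of the cut positions of an optimal solution gives $O(pz/r)$ nodes and at most $r$ extra rolls (see Section 2.2). A solution with few distinct patterns also gives a small scale, with up to $p$ nodes per pattern. The strongest such result known to us is due to Jansen, Ohnesorge and Pirotton [9]: an instance with $d$ sizes has a solution with at most $z+1$ rolls and $O(d)$ patterns. It gives $O(pd)$ nodes.

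We show that the right order of magnitude is a sum. For $p\ge2$ and $1\le r\le z$, the worst-case number of nodes needed for a heuristic value of at most $z+r$ is

$$\Omega\Big(p+\frac zr\Big)\qquad\text{and}\qquad O\Big(p+\frac zr\,\log^4\big(1+\min\{p,z/r\}\big)\Big).$$

The upper bound depends neither on $W$ nor on $d$. With one extra roll, a solution may contain about $pz$ pieces of different sizes, yet a polylogarithmic number of cut positions per roll, plus $O(p)$ in total, is enough. We then construct instances showing that the extra roll cannot be dropped and that $z$ cannot be replaced by $d$. A further family shows that conservative aggregations need the product.

The proof rounds the lengths of blocks of pieces. A block cut along a dyadic interval has a length that is known to within a few pieces, however many pieces it contains. Long blocks can therefore be rounded to very few lengths, which offsets the many nodes that each of them needs.

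Several ingredients come from earlier work. Linear grouping is due to [7], and its use within geometric size classes to [10]. Pieces are glued into larger objects in [8, 13], and copies of one item form binary bundles in [9]. The support reduction is the exchange argument of [6]. Starts, lengths and ends of intervals are grouped separately in [12], where this yields lower bounds on the integrality gap.

Section 2 recalls the model and restates heuristic aggregation in geometric terms. Section 3 treats pieces of similar sizes, and Section 4 proves the general upper bound. The lower bounds are in Section 5, and Section 6 concludes.

## 2. The cutting-stock model and its aggregations

### 2.1. The circulation model

An instance consists of an integer roll length $W$ and of items $i$ with integer sizes $1\le w_i\le W$ and positive integer demands $\ell_i$. The $\ell_i$ copies of item $i$ are called *pieces*. An instance has *type* $(p,z)$ if every size exceeds $W/(p+1)$ and the minimum number of rolls is $z$.

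The network $G$ has node set $\mathcal V=\{0,\dots,W\}$. Item $i$ has an arc $(v,v+w_i)$ for every $0\le v\le W-w_i$. There are also dummy arcs $(v,v+1)$ and a return arc $a^*=(W,0)$. The tail and head of an arc $a$ are $s(a)$ and $t(a)$. The model asks for an integer circulation that puts at least $\ell_i$ units on the arcs of each item $i$ and minimizes the flow on $a^*$. Its value is $z$. Throughout, no arc is removed by dominance rules.

### 2.2. Aggregations and layouts

**Definition 1** (aggregation [3])**.** *Let $\{0,W\}\subseteq\mathcal S\subseteq\mathcal V$. An aggregation with scale $\mathcal S$ is a pair $(\rho_1,\rho_2)$ of non-decreasing maps $\mathcal V\to\mathcal S$ that fix $0$ and $W$. It replaces each arc $a$ by $(\rho_1(s(a)),\rho_2(t(a)))$. Any two consecutive nodes of $\mathcal S$ must be joined by the image of a dummy arc.*

*The aggregation is* heuristic *if $\rho_2(t(a))\le\rho_1(s(a'))$ implies $t(a)\le s(a')$ for all arcs $a,a'$. It is* conservative *if the converse implication holds.*

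The *value* of an aggregation is the integer optimum of the aggregated model, or $+\infty$ if that model is infeasible. If $\rho^-$ and $\rho^+$ round down and up to $\mathcal S$, then $(\rho^-,\rho^+)$ is heuristic. By [3, Lemma 1], an aggregation is conservative if and only if $\rho_1=\rho_2$ and this map is onto $\mathcal S$.

**Definition 2** (smallest scales)**.** *For an integer $r\ge0$, let $\kappa^+(r)$ be the least number of nodes of a heuristic aggregation of value at most $z+r$. Let $\kappa^-(r)$ be the least number of nodes of a conservative aggregation of value at least $z-r$.*

**Definition 3** (layout)**.** *A layout of a set of pieces gives each piece a* slot *$[x,y)\subseteq[0,W)$ that has integer ends and is at least as long as the piece. The* load *at $t$ is the number of pieces whose slot contains $t$. The* points *of the layout are $0$, $W$ and the ends of the slots.*

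Interval graphs are perfect, so a layout of load at most $m$ splits into $m$ rolls, each with pairwise disjoint slots.

**Lemma 1.** *There is a heuristic aggregation with at most $k$ nodes and value at most $m$ if and only if the set of all pieces has a layout with at most $k$ points and load at most $m$. The aggregation can then be taken of the form $(\rho^-,\rho^+)$.*

*Proof.* Given a layout, let $\mathcal S$ be its set of points. For a piece of size $w$ with slot $[x,y)$, put one unit of flow on the image of the arc $(x,x+w)$ under $(\rho^-,\rho^+)$. This image starts at $x$ and ends no later than $y$. Add flow on dummy arcs until each gap of $\mathcal S$ is crossed by exactly $m$ units, and put $m$ units on $a^*$. The result is a feasible circulation.

Conversely, let $(\rho_1,\rho_2)$ be heuristic. For $x\in\mathcal S$, let $c(x)$ be the largest head of an arc $a\ne a^*$ with $\rho_2(t(a))\le x$, or $0$ if there is no such arc. The map $c$ is non-decreasing, and every $a\ne a^*$ satisfies

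$$c(\rho_1(s(a)))\le s(a)<t(a)\le c(\rho_2(t(a))),$$

where the first inequality is the heuristic property. In particular $c(0)=0$, $c(W)=W$, and the images of all these arcs point forward. A circulation of value at most $m$ therefore splits into at most $m$ paths from $0$ to $W$. Applying $c$ to the nodes of a path gives disjoint slots for its pieces, with ends in $c(\mathcal S)$. □

The sampling bound of the introduction follows. Sort the at most $pz$ right ends of the pieces in an optimal solution. Keep every $r$-th one, together with $0$ and $W$, and round all pieces outwards to the kept points. A piece that meets a gap between kept points either covers the last unit of the gap or ends strictly inside it. The load is thus less than $z+r$, so $\kappa^+(r)\le pz/r+2$.

## 3. Aggregation of one size class

### 3.1. Grouping and support reduction

The first lemma is a cyclic form of linear grouping [7].

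**Lemma 2.** *Let $(x_b)_{b\in B}$ be a finite family of numbers, and let $\theta>0$. There are families $(x_b^-)$ and $(x_b^+)$, with values among the $x_b$, such that:*

1. *they are equal as multisets and take at most $|B|/\theta+1$ distinct values;*
2. *$x_b^-\le x_b$ for all $b$;*
3. *$x_b^+\ge x_b$ for all but at most $\theta$ indices $b$.*

*Proof.* Sort the family as $x_1\le\dots\le x_N$. Cut it into consecutive groups of $g=\lfloor\theta\rfloor+1$ terms, the last group possibly shorter. Let $x_i^-$ be the first term of the group of $x_i$, and let $x_i^+=x^-_{i+g-1}$, with indices modulo $N$. There are $\lceil N/g\rceil$ groups, and $x_i^+\ge x_i$ whenever $i+g-1\le N$. □

The second lemma is the argument of Eisenbrand and Shmonin [6], applied to sparse vectors.

**Lemma 3.** *Consider a finite multiset of non-zero vectors of $\mathbb N^m$, each with coordinate sum at most $4$. There is a multiset with the same sum that uses only vectors occurring in the first, and fewer than $7m$ distinct ones.*

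*Proof.* Among the multisets with this sum that use only these vectors, take one with the fewest distinct vectors. Suppose that it contains $7m$ distinct vectors. Each of their $2^{7m}$ subsets sums to a vector with coordinate sum at most $28m$. The number of such vectors is $\binom{29m}{m}\le(29e)^m<2^{7m}$, so two subsets have the same sum.

Deleting their common elements leaves disjoint non-empty sets $X$ and $Y$ with equal sums. Let $\mu$ be the smallest multiplicity of a vector of $X$. Remove $\mu$ copies of each vector of $X$ and add $\mu$ copies of each vector of $Y$. The sum is unchanged and a vector disappears, a contradiction. □

### 3.2. Blocks

Fix $j\ge1$ and let $u=2^{-j}W$. *Class $j$* consists of the pieces with size in $(u,2u]$. In the rest of this section, we are given a solution with $z$ rolls in which the pieces of class $j$ on each roll are consecutive, with no space between them. We ignore the other pieces. Let $f_j(t)$ be the number of pieces of class $j$ that cover position $t$.

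For $0\le h\le j$, the *dyadic intervals of height $h$* are the $2^{j-h}$ intervals $[i2^hu,(i+1)2^hu)$, with $i$ an integer, that partition $[0,W)$. Those of height $0$ are *cells*. The *span* of a roll is the smallest union of consecutive cells that contains the left ends of its pieces.

**Definition 4** (block)**.** *A block of height $h$ is given by a roll and a dyadic interval $D$ of height $h$ that lies in the span of this roll and contains the left end of at least one of its pieces. The block consists of the pieces of the roll whose left end is in $D$. It is a* root *if $D$ is a maximal dyadic interval of the span.*

Left ends on a roll are more than $u$ apart, so the blocks of height $0$ are exactly the single pieces. A block of height $h\ge1$ is the disjoint union of one or two blocks of height $h-1$, its *children*. Every block is either a root or the child of exactly one block, and the roots partition the pieces.

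Let $[s_b,e_b)$ be the interval occupied by block $b$, and let $x_b=e_b-s_b$ be its length.

**Lemma 4.** *There are at most $z2^{j-h}$ blocks and at most $2z$ roots of height $h$. A block $b$ with dyadic interval $[\alpha,\beta)$ satisfies*

$$\alpha\le s_b<\min\{\alpha+2u,\beta\},\qquad \beta\le e_b<\beta+2u.\tag{1}$$

*In particular, the lengths of two blocks of the same height differ by less than $4u$.*

*Proof.* The first count is immediate. The dyadic intervals of height $h$ in a span are consecutive, and all but the first and the last have their sibling in the span. This gives the second count.

If the first piece of $b$ is the first of its roll, then $[\alpha,\beta)$ begins with the first cell of the span, and $s_b<\alpha+u$. Otherwise the previous piece starts before $\alpha$, and $s_b<\alpha+2u$.

The last piece of $b$ starts before $\beta$, so $e_b<\beta+2u$. If it is the last of its roll, it starts in $[\beta-u,\beta)$, and $e_b>\beta$. Otherwise $e_b$ is the left end of a piece outside $b$, and $e_b\ge\beta$. □

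### 3.3. Rebuilding the class with few slots

**Proposition 1.** *Let $\tau>0$. After pieces of total size at most $18(j+1)\tau W$ are discarded, class $j$ has a layout with load at most $f_j(t)$ at every $t$ and with at most $70(j+1)(z/\tau+2^j)$ distinct slots.*

*Proof.* Let $M=z/\tau+2^j$. Note that $M/2^h\ge1$ for $h\le j$.

*Step 1: grouping.* For each $h$, apply Lemma 2 with $\theta=\tau2^j$ to the lengths of all blocks of height $h$. By Lemma 4, the resulting numbers $x_b^-$ and $x_b^+$ take at most $z/(\tau2^h)+1\le M/2^h$ values.

Next, for each dyadic interval $D$ of height $h$, consider the roots with interval $D$. Apply Lemma 2 with $\theta=\tau2^h$ to their numbers $e_b$, and separately to their numbers $-s_b$. Put $\tilde e_b=e_b^+$ and $\tilde s_b=-(-s_b)^+$. Summing over the $2^{j-h}$ intervals $D$, we obtain two facts about the roots of height $h$:

- the $\tilde s_b$ take at most $2z/(\tau2^h)+2^{j-h}\le2M/2^h$ values, and so do the $\tilde e_b$;
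- all but at most $2\tau2^j$ of these roots satisfy both $\tilde s_b\le s_b$ and $\tilde e_b\ge e_b$.

The numbers $\tilde s_b$ and $\tilde e_b$ also satisfy (1), so $\tilde s_b<\tilde e_b$. By parts 1 and 2 of Lemma 2, the new starts can be matched with old starts that are no larger, and the new ends with old ends that are no smaller. Counting over the roots of all heights, we get for every $t$

$$|\{b:\tilde s_b\le t\}|-|\{b:\tilde e_b\le t\}|\ \le\ |\{b:s_b\le t\}|-|\{b:e_b\le t\}|\ =\ f_j(t).\tag{2}$$

*Step 2: rules.* We record the solution as a multiset of rules of two kinds.

Each root $b$ of height $h$ gives a *root rule* of height $h$. This rule has the *window* $[\tilde s_b,\tilde e_b)$ and *creates* the length $x_b^-$ at height $h$. Its *excess* is

$$\tilde s_b+x_b^--\tilde e_b\ \le\ (\tilde s_b-s_b)+(e_b-\tilde e_b)\ <\ 4u.$$

Each block $b$ of height $h\ge1$ gives a *splitting rule* of height $h$. This rule *consumes* the length $x_b^+$ at height $h$. It creates at height $h-1$ the lengths $x_c^-$ of the children $c$ of $b$, listed in non-decreasing order. Its excess is

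$$\sum_c x_c^--x_b^+\ \le\ x_b-x_b^+\ <\ 4u.$$

Finally, each piece $b$ consumes the length $x_b^+$ at height $0$.

At every height $h$, the created lengths are the $x_b^-$ and the consumed lengths are the $x_b^+$, where $b$ ranges over the blocks of height $h$. These two multisets are equal.

Call a rule *bad* if its excess is positive, and call a piece $b$ bad if $x_b>x_b^+$. Each height has at most $2\tau2^j$ bad root rules, and at most $\tau2^j$ bad splitting rules or pieces.

*Step 3: few distinct rules.* Encode a root rule of height $h$ as the sum of three unit vectors, which indicate its start, its end and its created length. Add a fourth unit vector, in one extra coordinate, if the rule is bad. The dimension is at most $(2+2+1)M/2^h+1\le6M/2^h$. By Lemma 3, we can replace the root rules of height $h$ by a multiset with at most $42M/2^h$ distinct rules.

Encode a splitting rule of height $h$ in the same way, by its consumed length, its created lengths and its badness. The dimension is at most $M/2^h+M/2^{h-1}+1\le4M/2^h$. We can therefore replace these rules by a multiset with at most $28M/2^h$ distinct rules.

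Every new rule is a copy of an old one. At each height, the replacement preserves the multisets of starts, of ends, of created lengths and of consumed lengths, as well as the number of bad rules of each kind. From now on we use the new rules.

*Step 4: placement.* We build multisets of intervals, called *boxes*, from height $j$ down to height $0$. The lengths of the boxes of height $h$ will be the lengths created at that height. Let $N_h$ be the number of distinct boxes of height $h$.

Each root rule of height $h$ contributes one box of height $h$. This box has the created length and begins at the start of the window.

Once all boxes of a height $h\ge1$ are known, sort them by length, keeping identical boxes together. Sort the splitting rules of height $h$ by consumed length, keeping identical rules together. Match the two lists in order. Each box then receives a rule that consumes its length. Along the lists, the pair changes only when the box or the rule changes, so there are at most $N_h+28M/2^h$ distinct pairs.

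Each pair contributes one or two boxes of height $h-1$. They have the lengths created by the rule, and they are placed end to end from the left end of the parent box. Therefore

$$N_{h-1}\le2\big(N_h+28M/2^h\big)+42M/2^{h-1},$$

that is, $2^{h-1}N_{h-1}\le2^hN_h+70M$. Since $2^jN_j\le42M$, we obtain $N_0\le70(j+1)M$.

Match the pieces with the boxes of height $0$ so that piece $b$ receives a box of length $x_b^+$. This box is its slot. Every slot has length at most $2u$.

*Step 5: discarding.* First discard the bad pieces. Then, for $h=1,\dots,j$ in turn and for each box of height $h$, discard the pieces descending from the box whose slot is not contained in it. Finally, for each root rule, discard the pieces descending from its box whose slot is not contained in its window.

By induction on the height, the retained slots descending from a box are pairwise disjoint and contained in that box. Nothing is discarded for a rule that is not bad. For a bad rule, let $y$ be the right end of the box or window concerned. The discarded slots are disjoint and end between $y$ and $y+4u$, so they lie in $(y-2u,y+4u)$. Their pieces have total size at most $6u$. A bad piece has size at most $2u$. The total discarded size is thus at most

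$$(j+1)\cdot3\tau2^j\cdot6u=18(j+1)\tau W.$$

The remaining slots of each root rule are disjoint and lie in its window, which is contained in $[0,W)$. The load at $t$ is therefore at most the number of windows containing $t$. By Step 3, this number equals the left-hand side of (2). □

## 4. A small heuristic scale for arbitrary sizes

### 4.1. Small pieces and discarded pieces

**Lemma 5.** *Let $\varphi:[0,W)\to\{0,\dots,z\}$ be non-decreasing. Consider pieces with sizes in $(W/(p+1),\delta]$ and total size at most $\int_0^W\varphi$. After pieces of total size at most $z\delta$ are discarded, the others have a layout with load at most $\varphi$ and with at most $p$ distinct slots.*

*Proof.* Put $\varphi(t)=0$ for $t<0$, and let $t_0=W$. For $i=1,2,\dots$, as long as pieces remain, let $a_i$ be the largest remaining size and let $t_i=t_{i-1}-a_i$. If $\varphi(t_i)=0$, stop. Otherwise give the slot $[t_i,t_{i-1})$ to the $\varphi(t_i)$ largest remaining pieces, or to all of them if fewer remain.

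The load is at most $\varphi$ by monotonicity. The distinct slots are disjoint and longer than $W/(p+1)$, so there are at most $p$ of them.

Suppose that the process stops at step $m$ with pieces left. Each step $i<m$ has then placed $\varphi(t_i)$ pieces of size at least $a_{i+1}$. Since $\varphi$ vanishes up to $t_m$, the total size placed is at least

$$\sum_{i<m}\varphi(t_i)(t_i-t_{i+1})\ \ge\ \int_{t_m}^{t_1}\varphi\ \ge\ \int_0^W\varphi-z\delta.\qquad\square$$

**Lemma 6.** *Let $r\ge1$ be an integer. Pieces longer than $W/(p+1)$ and of total size at most $rW/2$ have a layout with load at most $r$ and with at most $2p$ distinct slots.*

*Proof.* Round each size $w$ up to the number $W/2^g$, with $g\in\mathbb N$, such that $w\le W/2^g<2w$. Then $2^g\le p$. Place the rounded pieces end to end in non-increasing order, one roll after another. Every roll but the last is filled exactly, so $r$ rolls suffice.

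Each piece occupies an interval $[iW/2^g,(i+1)W/2^g)$, and there are fewer than $2p$ such intervals. Round both ends down to integers. Disjoint intervals stay disjoint, and the length stays at least $w$ because $w$ is an integer. □

### 4.2. Size of the scale

**Theorem 1.** *For every instance of type $(p,z)$ and every integer $1\le r\le z$,*

$$\kappa^+(r)=O\Big(p+\frac zr\,\log^4\big(1+\min\{p,z/r\}\big)\Big),$$

*with an absolute implied constant. The same bound holds for the number of distinct slots in some layout of load at most $z+r$.*

*Proof.* Let $\lambda$ be the least positive integer with $2^\lambda\ge\min\{p+1,4z/r\}$. Then $2^\lambda\le8z/r$. Let $\delta=2^{-\lambda}W$, and call a piece *small* if its size is at most $\delta$. Either there is no small piece, or $z\delta\le rW/4$.

Take an optimal solution, and place the pieces of each roll end to end from position $0$, in non-increasing order of size. Each class is then consecutive on each roll. The function $\varphi=z-\sum_{j\le\lambda}f_j$ is non-decreasing, and its integral is at least the total size of the small pieces.

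Apply Proposition 1 to the classes $1,\dots,\lambda$ with $\tau=r/(144\lambda^2)$, and apply Lemma 5 to the small pieces. Together, these layouts have load at most $z$. The classes lose a total size of at most

$$\sum_{j=1}^\lambda18(j+1)\tau W\le36\lambda^2\tau W=rW/4,$$

and the small pieces lose at most $rW/4$. Lemma 6 places all discarded pieces with additional load at most $r$. The number of distinct slots is at most

$$3p+\sum_{j=1}^\lambda70(j+1)\Big(\frac{144\lambda^2z}{r}+2^j\Big)=O\Big(p+\lambda^4\,\frac zr\Big).$$

Each slot has two ends, so Lemma 1 completes the proof. □

Taking $r=\lfloor\varepsilon z\rfloor$ gives a relative guarantee.

**Corollary 1.** *For $1/z\le\varepsilon\le1$, every instance of type $(p,z)$ has a heuristic aggregation with $O(p+\varepsilon^{-1}\log^4(2/\varepsilon))$ nodes and value at most $(1+\varepsilon)z$.*

## 5. Lower bounds

### 5.1. Both terms are necessary

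**Proposition 2.** *For all $p\ge2$ and $1\le r\le z$, some instance of type $(p,z)$ has $\kappa^+(r)\ge\max\{p/2,\ z/(3r)\}$.*

*Proof.* We give one instance for each term. In both, we consider a layout with $k$ points and load at most $z+r$, split into $z+r$ rolls.

For the first term, take $W=p$ and $pz$ pieces of size $1$. A roll has at most $k-1$ slots. Hence $(z+r)(k-1)\ge pz$, and $k>p/2$.

For the second term, take $W=8z$. For each index $t=1,\dots,z$, take a short piece of size $4z-t$ and a long piece of size $4z+t$. No three pieces fit on a roll. Suppose that the short piece $t$ and the long piece $t'$ share a roll. Some point $c$ separates their slots, and in either order

$$t'\le|c-4z|\le t.$$

Let $a+1,\dots,a+g$ be consecutive indices, none of which equals $|c-4z|$ for a point $c$. A short piece of index at most $a+g$ can then share a roll with a long piece only if the latter has index at most $a$. So at least $g$ short pieces lie on rolls without a long piece. There are $r$ such rolls, so $g\le2r$.

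Every run of $2r+1$ indices thus requires its own point, other than $0$ and $W$. This gives $k\ge\lfloor z/(2r+1)\rfloor+2>z/(3r)$. □

For $p\ge2$, Theorem 1 is therefore tight up to its logarithmic factor. It is tight up to a constant when $p$ is bounded, and when $z/r=O(p/\log^4p)$.

### 5.2. Exact solutions and few sizes

**Proposition 3.** *Let $q,m\ge1$ and $r\ge0$ be integers. Put $A=qm$ and $W=2q(A+m)+1$, and let $\mu>r(W+1)(qm^2+1)$ be an integer. There is an instance of type $(2q+1,m\mu)$, with roll length $W$ and $2m$ sizes, such that $\kappa^+(r)\ge qm+2$.*

*Proof.* For each index $t=1,\dots,m$, take $q\mu$ short pieces of size $a_t=A+t$ and $\mu$ long pieces of size $W-qa_t>W/2$. All sizes exceed $W/(2q+2)$. Call a roll *pure* if it holds one long piece and $q$ short pieces of the same index. Pure rolls are full, so the optimum is $z=m\mu$.

Split a layout of load at most $z+r$ into $z+r$ rolls. The *score* of a roll is the sum of $t^2$ over its short pieces, minus $qt^2$ if it has a long piece of index $t$. The scores add up to zero, and each is at least $-qm^2$.

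Call a roll *regular* if it has a long piece and its pieces have total size $W$. The total unused length is $rW$, and $r$ rolls have no long piece. Hence at most $r(W+1)$ rolls are not regular.

Since $(q-1)(A+m)<qa_t<(q+1)(A+1)$, a regular roll whose long piece has index $t$ holds exactly $q$ short pieces. Their indices $t_1,\dots,t_q$ add up to $qt$, so its score is $\sum_i(t_i-t)^2$. This is at least $1$ unless the roll is pure. It follows that at most $r(W+1)(qm^2+1)<\mu$ rolls are not pure. Every index therefore has a pure roll.

On a pure roll, each slot has exactly the length of its piece. If $i_0$ short pieces precede the long one, the roll has the $q$ inner points $ia_t$ for $1\le i\le i_0$ and $W-ia_t$ for $1\le i\le q-i_0$. The products $ia_t=iA+it$, for $1\le i\le q$ and $1\le t\le m$, are smaller than $W/2$. They are pairwise distinct because $1\le it\le A$. So the layout has at least $qm$ points besides $0$ and $W$. □

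With $r=0$ and $\mu=1$, we get instances of type $(p,z)$ with $\kappa^+(0)=\Omega(pz)$, for all $p\ge3$ and all $z$. A single extra roll thus changes the worst case from a product to nearly a sum.

With $r$ fixed and $\mu$ large, we get $\kappa^+(r)=\Omega(pd)$ for $d=2m$ sizes. The bound $O(pd)$ that follows from [9] is therefore optimal in terms of $p$ and $d$, and $d$ cannot replace $z$ in Theorem 1.

### 5.3. The number of distinct slots

A standard quantization estimate shows that at least one logarithm is needed in the second statement of Theorem 1.

**Proposition 4.** *Let $\lambda,m\ge1$ be integers and let $z=\lambda m$. There is an instance of type $(2^{\lambda+1},z)$ in which every layout of load at most $z+r$ has at least $\lambda\big(z/(3r+1)-1\big)$ distinct slot lengths.*

*Proof.* Let $W=12m4^\lambda$. For $0\le j<\lambda$, put $N_j=2^jm$ and $\eta_j=W/(6m4^j)$. Family $j$ consists of the $2N_j$ pieces with the integer sizes

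$$W/2^{j+1}\pm(t-\tfrac12)\eta_j,\qquad t=1,\dots,N_j.$$

They fill $m$ rolls exactly. Their sizes lie in $J_j=\big(W/(3\cdot2^j),\,2W/(3\cdot2^j)\big)$, and the intervals $J_j$ are disjoint.

Let $k_j$ be the number of distinct slot lengths in $J_j$, and let $k=\sum_jk_j$. Truncate the slot lengths of family $j$ at the upper end of $J_j$, which leaves at most $k_j+1$ values. If $\nu$ of its pieces share a value, their slots waste a length of at least $\eta_j\nu(\nu-1)/2$. By the Cauchy–Schwarz inequality, family $j$ wastes at least

$$\frac{2\eta_jN_j^2}{k_j+1}-\eta_jN_j=\frac{Wm}{3(k_j+1)}-\frac{W}{6\cdot2^j}.$$

The total waste is at most $rW$. Summing over $j$ gives

$$3r+1\ \ge\ m\sum_j\frac1{k_j+1}\ \ge\ \frac{m\lambda^2}{k+\lambda},$$

which is the claim. □

### 5.4. Comparison with conservative aggregations

**Proposition 5.** *Let $q\ge1$, $r\ge0$ and $z\ge50(r+1)$ be integers, and let $p=12q$. There is an instance of type $(p,z)$ with $W=pz$ such that*

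$$\kappa^-(r)>\frac{pz}{1920(r+1)}.$$

*Proof.* For each $t=1,\dots,z$, take $2q$ copies of the *short pair* with sizes $z+t$ and $2z-t$. Also take two long pieces with sizes $2q(z+t)$ and $2q(2z-t)$. The pieces of index $t$ fill one roll of length $W=12qz$, so the instance has type $(p,z)$.

Let $(\rho,\rho)$ be a conservative aggregation with $k\le qz/(160(r+1))$ nodes. Call an integer $x$ a *checkpoint* if $\rho(x)<\rho(x+1)$. The $k-1$ checkpoints correspond to the gaps of the scale. The image of an arc $(v,v+w)$ crosses exactly the gaps whose checkpoints lie in $[v,v+w)$.

It suffices to place all pieces on $z-r-1$ rolls so that no two pieces of a roll cover the same checkpoint. Dummy arcs then complete a circulation of value $z-r-1$, as in Lemma 1. Put $\Delta=10(r+1)\le z/5$ and $\gamma=4\Delta<z$.

Consider short pair $t$ placed from position $y$. Call it *compressible at $y$* if $[y+z+t-\gamma,\,y+z+t)$ contains no checkpoint. Its second piece can then be moved left by $\gamma$, so that the pair occupies $[y,y+3z-\gamma)$.

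We first place the short pairs on $z$ rolls in $q$ stages. A stage uses two copies of each pair, and all rolls begin it at a common position $v$, initially $0$. The stage is *dense* if $[v,v+6z)$ contains more than $z/(2\gamma)$ checkpoints. In a dense stage, each roll receives two pairs end to end and advances by $6z$.

Now consider a stage that is not dense. For a fixed position, each checkpoint rules out at most $\gamma$ indices $t$. So at least $\lceil z/2\rceil$ pairs are compressible at $v$, and at least $\lceil z/2\rceil$ are compressible at $v+3z$. Divide the rolls into two groups of sizes $\lceil z/2\rceil$ and $\lfloor z/2\rfloor$. Distribute the first copies, one per roll, so that the first group receives pairs compressible at $v$. Distribute the second copies so that the second group receives pairs compressible at $v+3z$. Compressing exactly these pairs makes every roll advance by $6z-\gamma$.

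The intervals $[v,v+6z)$ of the dense stages are disjoint, so there are at most $2\gamma k/z\le q/2$ dense stages. After the last stage, the common position is at most $6qz-\gamma q/2=6qz-2q\Delta$. For $t\le z-\Delta$, roll $t$ therefore has room for the long pieces of sizes $2q(z+t+\Delta)$ and $2q(2z-t)$.

We repack the rest without overlaps. The short pieces of each of the last $\Delta$ rolls have total size $W/2$, so together they fit on $\Delta/2$ rolls. The $2\Delta$ remaining long pieces have size at most $2q(z+\Delta)\le W/5$, so they fit on $2\Delta/5$ rolls. In total we use $z-\Delta/10=z-r-1$ rolls. □

Take $q=z\ge100$ and $r=1$, so that $W=12z^2$. By Theorem 1, a heuristic aggregation comes within one roll of the optimum with $O(\sqrt W\log^4W)$ nodes. On the same instance, a conservative aggregation needs a constant fraction of all $W+1$ nodes to do so.

## 6. Conclusions

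For instances of type $(p,z)$ with $p\ge2$, and for $1\le r\le z$, the best heuristic aggregation with at most $r$ extra rolls needs $p+z/r$ nodes in the worst case, up to a polylogarithmic factor. Exact heuristic aggregations and conservative aggregations can both need a product. The algorithm of [3] solves its two models on a common scale, and Section 5.4 shows that this scale can be nearly quadratically larger than the heuristic model requires for the same accuracy.

Theorem 1 is an existence result. Its proof starts from an optimal solution and uses a pigeonhole argument, so it does not give a polynomial-time rule for choosing the scale. It also uses the freedom to cut the pieces of a roll in any order, which dominance rules may restrict. Whether $O(p+z/r)$ nodes always suffice remains open. By Proposition 4, a proof would need layouts with many more distinct slots than points.
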